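# The Optimal Rate of Strong Convergence to a Common Solution of Variational Inequalities under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hybrid extragradient method is given for finitely many variational inequalities with monotone Lipschitz operators in a Hilbert space. If a common solution exists, the method converges strongly to the one nearest to a prescribed point. Suppose that each inequality has a Hölder error bound with exponent $\gamma$ and that the solution sets have a Hölder regular intersection with exponent $\tau$. Then the error after $N$ evaluations of each operator is $O(N^{-\gamma\tau/(2+2\gamma-2\gamma\tau)})$. A corresponding estimate holds for general concave moduli, which the method need not know. In infinite dimensions, no deterministic or randomized method based on operator values has a better worst-case order, even for two inverse-strongly-monotone operators.

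**Keywords:** variational inequality; common solution; extragradient-type method; strong convergence; error bound; optimal rate

**MSC:** 47H05; 47J25; 65K15; 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $A:C\to H$, the variational inequality asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$
We write $VI(C,A)$ for the set of such points. For a monotone Lipschitz operator, the classical solver is Korpelevich's extragradient method [1],
$$y_n=\mathrm{proj}_C[x_n-\lambda Ax_n],\qquad x_{n+1}=\mathrm{proj}_C[x_n-\lambda Ay_n].\tag{2}$$

Yao, Wang, Qin and Zhu [2] treated two inverse-strongly-monotone operators $A,B$ with $\Omega=VI(C,A)\cap VI(C,B)\ne\emptyset$. Using an anchor $u$ in the manner of Halpern [3], they studied the scheme
$$\begin{cases}y_n=\mathrm{proj}_C[x_n-(1-\alpha_n)\lambda_nAx_n+\alpha_n(u-x_n)],\\ x_{n+1}=\mathrm{proj}_C[x_n-\mu_n\beta_nBy_n+\beta_n(y_n-x_n)].\end{cases}\tag{3}$$
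Their main theorem states that $x_n\to\mathrm{proj}_\Omega u$ for suitable parameters. It gives no rate, and they asked how the assumptions on the operators could be weakened.

For convergence alone, monotonicity and Lipschitz continuity are known to suffice. One combines (2) with Haugazeau's hybrid projection step [4–6], as was done by Nadezhkina and Takahashi [7] and, for common solutions, by Censor, Gibali, Reich and Sabach [8]. This article concerns how fast $\mathrm{proj}_\Omega u$ can be approached.

Consider $L$-Lipschitz operators $A_1,\dots,A_m$, and put
$$S_i=VI(C,A_i),\qquad\Omega=\bigcap_{i=1}^mS_i,\qquad r_i(x)=\|x-\mathrm{proj}_C[x-L^{-1}A_ix]\|.$$
The usual hypotheses for a rate are those of Borwein, Li and Tam [9]: on bounded subsets of $C$,
$$\operatorname{dist}(x,S_i)\le\kappa\,r_i(x)^\gamma,\qquad\operatorname{dist}(x,\Omega)\le\kappa\max_i\operatorname{dist}(x,S_i)^\tau,\tag{4}$$
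where $\gamma,\tau\in(0,1]$. Their rates for averaged iterations concern an unspecified point of $\Omega$, and the exponent depends only on the product $\gamma\tau$. More general moduli are used in [10,11].

For the nearest point, Pang [12] proved the rate $O(n^{-1/2})$ for Haugazeau's method under linear regularity, with a lower bound in a model generalizing that method. Recently, Barros, Guigues, Behling and Santos [13] obtained the exponent $\tau/(4-2\tau)$ for Halpern iterations built from projection-type operators, which corresponds to $\gamma=1$. If the two conditions in (4) are merged into one error bound with exponent $\gamma\tau$, their formula becomes
$$\frac{\gamma\tau}{4-2\gamma\tau}.\tag{5}$$
Anchored extragradient methods [14,15] have the accelerated rate $O(1/n)$, but for the residual of a single problem.

We show that $\gamma$ and $\tau$ play different roles, and that the optimal exponent is
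$$\frac{\gamma\tau}{2+2\gamma-2\gamma\tau}.\tag{6}$$
It exceeds (5) whenever $\gamma<1$, and the ratio tends to $2$ as $\gamma\to0$. Our results are the following.

- One algorithm for monotone Lipschitz operators converges strongly whenever $\Omega\neq\emptyset$, and attains (6) under (4). It needs $L$ but no regularity data, and its estimate extends to every pair of concave moduli without logarithmic loss (Theorem 1).
- In $\ell^2$, after a normalization of the moduli, this estimate is worst-case optimal up to an absolute constant among all deterministic and randomized methods. This holds already for two inverse-strongly-monotone operators (Theorem 2).
- For $\tau=1$ and $\gamma<1$, scheme (3) with $\lambda_n=\mu_n=\beta_n=1$ and $x_0=u$ cannot beat (5) in the worst case, whatever $\{\alpha_n\}$ is (Proposition 6).

To our knowledge, the exponent (6) for $\gamma<1$ and the matching bounds in terms of two moduli are new.

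## 2. Preliminaries

**Definition 1.** An operator $A:C\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is $\alpha$-inverse-strongly-monotone ($\alpha$-ism), where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

We use the following standard facts [16].

- An $\alpha$-ism operator is monotone and $1/\alpha$-Lipschitz.
- The maps $\mathrm{proj}_C$ and $I-\mathrm{proj}_C$ are $1$-ism, and so is any convex combination of $1$-ism maps.
- If $T$ is nonexpansive, then $I-T$ is $\frac12$-ism.
- If $T_1,T_2:H\to H$ are $1$-ism, then $I-T_1T_2$ is $\frac34$-ism.

The projection is characterized by
$$\langle x-\mathrm{proj}_Cx,\,y-\mathrm{proj}_Cx\rangle\le0,\quad\forall y\in C.\tag{7}$$

**Definition 2.** A *modulus* is a continuous, nondecreasing, concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)\ge t$ for all $t$.

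For a modulus, $\varphi(t)/t$ is nonincreasing. Hence
$$\varphi(ct)\le c\,\varphi(t)\quad(c\ge1),\qquad\varphi(t)\ge\varphi(\rho)\min\{t/\rho,1\}\quad(\rho>0).\tag{8}$$

**Lemma 1** ([16,17])**.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, and let $N_C$ be the normal cone of $C$. Then $A+N_C$ is maximal monotone, with zero set $VI(C,A)$. In particular, this set is closed and convex, and the graph of $A+N_C$ is sequentially weak–strong closed. For $c>0$, the resolvent $J_c^A=(I+c(A+N_C))^{-1}:H\to C$ is nonexpansive and fixes every point of $VI(C,A)$.*

The point $q=J^A_cx$ satisfies
$$\langle cAq-(x-q),\,y-q\rangle\ge0,\quad\forall y\in C.\tag{9}$$
By (7), this gives $q=\mathrm{proj}_C[q-L^{-1}Aq+(x-q)/(cL)]$, and so
$$\|q-\mathrm{proj}_C[q-L^{-1}Aq]\|\le\frac{\|x-q\|}{cL}.\tag{10}$$

**Lemma 2** (cf. [1])**.** *Let $A:C\to H$ be $L$-Lipschitz, $v\in C$ and $\lambda>0$. Put $y=\mathrm{proj}_C[v-\lambda Av]$ and $w=\mathrm{proj}_C[v-\lambda Ay]$. Then, for all $z\in C$,*
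$$\|w-z\|^2\le\|v-z\|^2-(1-\lambda^2L^2)\|v-y\|^2-2\lambda\langle Ay,y-z\rangle.$$

**Proof.** Applying (7) to the two projections gives
$$\|w-z\|^2\le\|v-z\|^2-\|v-w\|^2+2\lambda\langle Ay,z-w\rangle,$$
$$2\lambda\langle Av,y-w\rangle\le\|v-w\|^2-\|v-y\|^2-\|y-w\|^2.$$
Add these inequalities and use $2\lambda\langle Ay-Av,y-w\rangle\le\lambda^2L^2\|v-y\|^2+\|y-w\|^2$. $\square$

## 3. Main Results

Let $A_1,\dots,A_m:C\to H$ be monotone and $L$-Lipschitz, with $S_i$, $r_i$ and $\Omega$ as in Section 1. Assume $\Omega\ne\emptyset$. Fix $u\in H$, and put $\tilde x=\mathrm{proj}_\Omega u$ and $\lambda=1/(2L)$. The setting of [2] is included, with $m=2$.

For an operator $A$, a point $x\in C$ and an integer $k\ge1$, define $E^A_k(x)=w_k$, where $w_0=x$ and
$$\begin{cases}v_j=\frac1kx+\left(1-\frac1k\right)w_j,\\ y_j=\mathrm{proj}_C[v_j-\lambda Av_j],\\ w_{j+1}=\mathrm{proj}_C[v_j-\lambda Ay_j],\end{cases}\qquad j=0,\dots,k-1.\tag{11}$$
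We call $k$ the *length* of this run. A run approximates the resolvent $J^A_{k\lambda}$; extragradient steps are also used to approximate resolvents in [18].

The best length depends on the unknown regularity of the problem. The algorithm therefore keeps a score for each length and always uses a length with the highest score. The use of outdated scores resembles Minoux's lazy greedy rule [19].

---

**Algorithm 1:**

Set $x_0=u$. The iterations are grouped into phases $\ell=0,1,2,\dots$. At the start of phase $\ell$, set $\pi(k)=+\infty$ for every $k\in\mathcal K_\ell=\{1,2,4,\dots,2^\ell\}$. An iteration $n$ of this phase consists of three steps.

1. Choose $k_n\in\mathcal K_\ell$ with the largest score $\pi(k)$, and put $\bar x_n=\mathrm{proj}_Cx_n$.
2. Among the points $E^{A_i}_{k_n}(\bar x_n)$, $1\le i\le m$, let $p_n$ be one farthest from $x_n$. Put $d_n=\|x_n-p_n\|$ and reset $\pi(k_n)=d_n^2/k_n$.
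3. Compute
$$\begin{cases}C_n=\{z\in H:\|p_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in H:\langle u-x_n,z-x_n\rangle\le0\},\\ x_{n+1}=\mathrm{proj}_{C_n\cap Q_n}u.\end{cases}\tag{12}$$

Phase $\ell$ ends as soon as the lengths $k_n$ used in it sum to at least $2^{\ell+2}$.

---

The projection in (12) is onto the intersection of at most two half-spaces and has a closed form [16]. Iteration $n$ uses $2k_n$ values of each operator. We denote by $x^{[N]}$ the iterate available after $N$ evaluations of each operator. That is, $x^{[N]}=x_n$ for the largest $n$ with $2(k_0+\dots+k_{n-1})\le N$.

For the rate, fix $R>0$ with $R\ge\|u-\tilde x\|$, and let $D=\{x\in C:\|x-\tilde x\|\le R\}$. We consider the following conditions, in which $\varphi$ and $\psi$ are moduli:

- (R1): $\operatorname{dist}(x,S_i)\le\varphi(r_i(x))$ for all $x\in D$ and all $i$;
- (R2): $\operatorname{dist}(x,\Omega)\le\psi\big(\max_i\operatorname{dist}(x,S_i)\big)$ for all $x\in D$.

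For $\rho>0$, put
$$\sigma(\rho)=\varphi(\rho),\qquad\delta(\rho)=\psi(\varphi(\rho)),\qquad\Phi(\rho)=\frac{R\,\delta(\rho)}{\rho\,\sigma(\rho)}.$$
Then $\rho\le\sigma(\rho)\le\delta(\rho)$. By (8) and the monotonicity of $\psi(t)/t$,
$$\delta(c\rho)\le c\,\delta(\rho),\qquad\Phi(c\rho)\le\Phi(\rho)/c\qquad(c\ge1).\tag{13}$$
Thus $\Phi$ is a continuous decreasing bijection of $(0,\infty)$. For $N\ge1$, define $\rho_N$ and $\varepsilon_N$ by
$$\Phi(\rho_N)=N,\qquad\varepsilon_N=\sqrt{R\,\delta(\rho_N)}.\tag{14}$$
Both tend to $0$ as $N\to\infty$.

The convergence theorem rests on four propositions.

**Proposition 1.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, $x\in C$ and $k\ge1$. Then*

*(i) $\|E_k^A(x)-z\|\le\|x-z\|$ for all $z\in VI(C,A)$;*

*(ii) $\|x-J^A_{k\lambda}x\|\le\frac52\|x-E_k^A(x)\|$.*

**Proof.** Write $\theta=1/k$. For $z\in VI(C,A)$, monotonicity gives $\langle Ay_j,y_j-z\rangle\ge0$. By Lemma 2,
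$$\|w_{j+1}-z\|\le\|v_j-z\|\le\theta\|x-z\|+(1-\theta)\|w_j-z\|,$$
and (i) follows by induction.

Let $q=J^A_{k\lambda}x$ and $h=x-q$. Monotonicity and (9) give $\lambda\langle Ay_j,y_j-q\rangle\ge\theta\langle h,y_j-q\rangle$. Note also that $v_j-q-\theta h=(1-\theta)(w_j-q)$. Lemma 2 with $z=q$ therefore yields
$$\begin{aligned}\|w_{j+1}-q\|^2&\le\|v_j-q\|^2-2\theta\langle h,v_j-q\rangle+2\theta\langle h,v_j-y_j\rangle-\tfrac34\|v_j-y_j\|^2\\&\le\|v_j-q-\theta h\|^2-\theta^2\|h\|^2+\tfrac43\theta^2\|h\|^2\\&=(1-\theta)^2\|w_j-q\|^2+\tfrac13\theta^2\|h\|^2.\end{aligned}$$
Since $w_0-q=h$, we obtain
$$\|w_k-q\|^2\le\Big[\Big(1-\frac1k\Big)^{2k}+\frac1{3(2k-1)}\Big]\|h\|^2.$$
The bracket equals $\frac13$ for $k=1$, and is at most $\exp(-2)+\frac19<\frac13$ for $k\ge2$. Hence $\|x-w_k\|\ge(1-1/\sqrt3)\|h\|\ge\frac25\|h\|$. $\square$

The next proposition collects the usual estimates for hybrid methods (cf. [6,12]). Put
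$$G_n=\|u-\tilde x\|^2-\|u-x_n\|^2,\qquad q_n^i=J^{A_i}_{k_n\lambda}\bar x_n.$$

**Proposition 2.** *Algorithm 1 is well defined. For all $n$ and $i$, the points $\bar x_n$ and $q_n^i$ belong to $D$, and*
$$\|x_n-\tilde x\|^2\le G_n\le\min\{R^2,\ 2R\operatorname{dist}(x_n,\Omega)\},\tag{15}$$
$$G_n-G_{n+1}\ge\tfrac14d_n^2,\tag{16}$$
$$\|x_n-\bar x_n\|\le d_n,\qquad\|\bar x_n-q_n^i\|\le\tfrac52d_n.\tag{17}$$

**Proof.** For $z\in\Omega$, Proposition 1(i) gives $\|p_n-z\|\le\|\bar x_n-z\|\le\|x_n-z\|$. So $\Omega\subset C_n$. We have $Q_0=H$. If $\Omega\subset Q_n$, then $x_{n+1}$ is defined, and (7) gives $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$.

Every $z\in Q_n$ satisfies
$$\|z-x_n\|^2\le\|u-z\|^2-\|u-x_n\|^2.\tag{18}$$
Taking $z=\tilde x$ gives $\|x_n-\tilde x\|^2\le G_n\le R^2$. Moreover,
$$0\le\|u-\tilde x\|-\|u-x_n\|\le\operatorname{dist}(x_n,\Omega).$$
Multiplying by $\|u-\tilde x\|+\|u-x_n\|\le2R$ completes (15). Since $\mathrm{proj}_C$ and the resolvents are nonexpansive and fix $\tilde x$, we get $\bar x_n,q_n^i\in D$.

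From $x_{n+1}\in C_n$ we have $d_n\le2\|x_{n+1}-x_n\|$. So (16) follows from (18) with $z=x_{n+1}$.

Finally, let $w=E^{A_i}_{k_n}(\bar x_n)\in C$. By the choice of $p_n$ and (7),
$$d_n^2\ge\|x_n-w\|^2\ge\|x_n-\bar x_n\|^2+\|\bar x_n-w\|^2.$$
Together with Proposition 1(ii), this gives (17). $\square$

Let $g_\ell$ be the value of $G_n$ at the first index $n$ of phase $\ell$. The following estimate holds for all lengths simultaneously, which is why adaptivity costs no logarithmic factor.

**Proposition 3.** *For every $\ell\ge0$ and every $k\in\mathcal K_\ell$, phase $\ell$ contains an iteration $n$ with*
$$k_n=k\qquad\text{and}\qquad d_n^2\le2^{1-\ell}k\,(g_\ell-g_{\ell+1}).$$

**Proof.** At each iteration of the phase, consider the largest score at the moment when $k_n$ is chosen. Let $\pi^*$ be the smallest of these numbers.

The first $\ell+1$ iterations use each length once, and their total length is $2^{\ell+1}-1$. So the phase continues beyond them, and $\pi^*<\infty$. At a moment when $\pi^*$ is attained, every score is at most $\pi^*$. Hence each $k\in\mathcal K_\ell$ has been used in an iteration $n$ of the phase with $d_n^2\le k\pi^*$.

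Now take an iteration $n$ whose length is used again later in the phase. At the next such use, the score of this length is still $d_n^2/k_n$, and it is the largest score. Thus $d_n^2\ge k_n\pi^*$.

The remaining iterations are the last uses of the individual lengths, and their total length is less than $2^{\ell+1}$. The whole phase has total length at least $2^{\ell+2}$. Summing (16) over the phase, we get
$$4(g_\ell-g_{\ell+1})\ge\sum_nd_n^2\ge2^{\ell+1}\pi^*,$$
and the assertion follows. $\square$

**Proposition 4.** *Assume (R1) and (R2). If $\ell\ge0$ and $\rho>0$ satisfy $2^\ell\ge400\,\Phi(\rho)$, then $g_{\ell+1}\le4R\,\delta(\rho)$.*

**Proof.** We argue by induction on $\ell$, for all $\rho$ at once. Write $\sigma=\sigma(\rho)$ and $\delta=\delta(\rho)$.

If $4\delta\ge R$, the claim follows from (15). So assume $4\delta<R$. Then
$$\Phi(\rho)\ge R/\rho>4\sigma/\rho\ge4.\tag{19}$$
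This forces $\ell\ge1$, which also settles the base case. By (13), $2^{\ell-1}\ge400\,\Phi(2\rho)$. The induction hypothesis gives
$$g_\ell\le4R\,\delta(2\rho)\le8R\delta.\tag{20}$$

Let $k$ be the power of two with $\sigma/\rho\le k<2\sigma/\rho$. By (19), $k\in\mathcal K_\ell$. Let $n$ be the iteration supplied by Proposition 3 for this $k$.

*Case 1: $d_n\le\sigma/5$.* By (17), $\|\bar x_n-q_n^i\|\le\sigma/2$ for every $i$. By (10) with $c=k/(2L)$, we have $r_i(q_n^i)\le\sigma/k\le\rho$. Hence (R1) gives $\operatorname{dist}(q_n^i,S_i)\le\sigma$, and so $\operatorname{dist}(\bar x_n,S_i)\le\frac32\sigma$. By (R2), (8) and (17),
$$\operatorname{dist}(x_n,\Omega)\le\tfrac15\sigma+\tfrac32\delta\le2\delta.$$
Therefore $g_{\ell+1}\le G_n\le4R\delta$, by (16) and (15).

*Case 2: $d_n>\sigma/5$.* Proposition 3 gives
$$g_\ell-g_{\ell+1}\ge\frac{2^{\ell-1}\sigma^2}{25k}\ge\frac{2^\ell\sigma\rho}{100}\ge4\,\Phi(\rho)\,\sigma\rho=4R\delta.$$
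With (20), we again obtain $g_{\ell+1}\le4R\delta$. $\square$

**Theorem 1.** *Let $A_1,\dots,A_m:C\to H$ be monotone and $L$-Lipschitz, and suppose that $\Omega\ne\emptyset$.*

*(i) The sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\tilde x=\mathrm{proj}_\Omega u$.*

*(ii) For every pair of moduli satisfying (R1) and (R2), with $\varepsilon_N$ given by (14),*
$$\|x^{[N]}-\tilde x\|\le253\,\varepsilon_N,\quad\forall N\ge1.$$

**Proof.** (i) By (15) and (16), $\sum_nd_n^2<\infty$. By (17), for each $i$,
$$q_n^i-x_n\to0,\qquad(A_i+N_C)q_n^i\ni\frac{\bar x_n-q_n^i}{k_n\lambda}\to0.$$
The sequence $\{x_n\}$ is bounded, so some subsequence $\{x_{n_j}\}$ converges weakly to a point $z$. Lemma 1 gives $z\in\Omega$. Hence
$$\|u-\tilde x\|\le\|u-z\|\le\liminf_j\|u-x_{n_j}\|.$$
So the nonnegative nonincreasing sequence $\{G_n\}$ tends to $0$. By (15), $x_n\to\tilde x$.

(ii) Let $\rho=16000\rho_N$. By (13), $16000\,\Phi(\rho)\le N$. We claim that
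$$\|x^{[N]}-\tilde x\|^2\le4R\,\delta(\rho).\tag{21}$$
If $4\delta(\rho)\ge R$, this follows from (15). Otherwise (19) holds, and we can choose $\ell\ge0$ with $400\,\Phi(\rho)\le2^\ell<800\,\Phi(\rho)$.

The total length of phase $j$ is less than $5\cdot2^j$. So phases $0,\dots,\ell$ use fewer than $20\cdot2^\ell\le N$ values of each operator. By (15) and (16), $\|x^{[N]}-\tilde x\|^2\le g_{\ell+1}$, and Proposition 4 gives (21).

Finally, (13) gives $4R\,\delta(\rho)\le64000\,\varepsilon_N^2\le253^2\varepsilon_N^2$. $\square$

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that (4) holds on $D$. Then*
$$\|x^{[N]}-\tilde x\|\le c\,N^{-\gamma\tau/(2+2\gamma-2\gamma\tau)},\quad\forall N\ge1,$$
*where $c$ depends only on $\kappa,\gamma,\tau$ and $R$. For $u=0$, this is a rate of convergence to the common solution of least norm.*

**Proof.** Take $\varphi(t)=16t+\kappa t^\gamma$ and $\psi(t)=16t+\kappa t^\tau$. As $\rho\to0$, we have $\sigma(\rho)\asymp\rho^\gamma$, $\delta(\rho)\asymp\rho^{\gamma\tau}$ and $\Phi(\rho)\asymp\rho^{-(1+\gamma-\gamma\tau)}$. Hence $\varepsilon_N\asymp N^{-\gamma\tau/(2+2\gamma-2\gamma\tau)}$. $\square$

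**Remark 1.** In finite dimensions, moduli satisfying (R1) and (R2) always exist. By compactness, the bounded function
$$t\mapsto\max_i\,\sup\{\operatorname{dist}(x,S_i):x\in D,\ r_i(x)\le t\}$$
tends to $0$ with $t$. Its least concave majorant, plus $t$, serves as $\varphi$. The same construction gives $\psi$.

We turn to optimality. The construction adapts the classical device of hiding directions inside a maximum of coordinates [20]. As in [21], small tolerances make it work against randomized methods. In order to obtain an inverse-strongly-monotone operator, we compute the maximum by a nonexpansive sorting pass.

Let $C=H=\ell^2$ and $L=1$. Let $\varphi,\psi$ be moduli with $\varphi(t),\psi(t)\ge16t$. Fix $\rho>0$, write $\sigma=\sigma(\rho)$ and $\delta=\delta(\rho)$, and define $\Delta,b,a>0$ by
$$\Delta=\frac\delta8,\qquad b=\frac\delta{4\sigma},\qquad a^2=\frac{b^2\sigma}{8\rho}=\frac{\delta^2}{128\,\sigma\rho}.\tag{22}$$
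Then $b\ge4$ and $a^2\ge2b^2\ge1+b^2$.

Let $e,e',f_1,\dots,f_M$ be orthonormal. For $x\in H$, write $s=\langle x,e\rangle$, $t=\langle x,e'\rangle$ and $y_j=\langle x,f_j\rangle$. Put
$$K=\{x:s\ge-\Delta,\ t\ge0,\ y_1,\dots,y_M\le0\},\qquad Ux=(s+bt,ay_1,\dots,ay_M)\in\mathbb R^{M+1}.$$
For $z=(z_0,\dots,z_M)$, define $Vz\in\mathbb R^{M+1}$ by
$$(Vz)_0=z_0-\max_{0\le i\le M}z_i,\qquad(Vz)_j=\Big(z_j-\max_{0\le i<j}z_i\Big)_+\quad(1\le j\le M).$$
Finally, set
$$F_Mx=\frac1{4a^2}U^*V(Ux)+\frac12(x-\mathrm{proj}_Kx),\qquad A_2x=te'.\tag{23}$$

**Proposition 5.** *The operators $A_1=F_M$ and $A_2$ are $1$-ism, and the inequalities in (R1) and (R2) hold on all of $H$. Their common solution set is*
$$\Omega_0=\{x:t=0,\ s\ge-\Delta,\ ay_j\le\min\{s,0\}\text{ for all }j\}.$$
*If $\delta\le R$ and $M\le\Phi(\rho)/32$, then*
$$\mathrm{proj}_{\Omega_0}(-Re)=-\Delta e-\frac\Delta a\sum_{j=1}^Mf_j.\tag{24}$$

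**Proof.** *Inverse strong monotonicity.* Starting from $z$, for $j=1,\dots,M$ in turn, exchange the entries in positions $0$ and $j$ if the latter is larger. The result is $z-Vz$. Each step preserves the sum of the two entries and replaces their difference by its absolute value, so it is nonexpansive. Hence $V$ is $\frac12$-ism.

Since $\|U\|\le a$, the map $(2a^2)^{-1}U^*VU$ is $1$-ism. Its average with $I-\mathrm{proj}_K$ is $F_M$, which is therefore $1$-ism. The operator $A_2$ is an orthogonal projection.

*Condition (R1).* Let $r=r_1(x)=\|F_Mx\|$, and put
$$\chi(x)=-(V(Ux))_0=\Big(\max_jay_j-s-bt\Big)_+.$$
Both summands of $F_Mx$ lie in the span of $e,e',f_1,\dots,f_M$. Both have nonpositive coordinates along $e$ and $e'$, and nonnegative coordinates along each $f_j$. So $r$ is at least the norm of either summand, which gives
$$\operatorname{dist}(x,K)\le2r,\qquad\frac{b\,\chi(x)}{4a^2}\le r.$$
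Since $\chi(x)=0$ implies $V(Ux)=0$, we get $S_1=\{x\in K:\chi(x)=0\}$. Also $S_2=\{x:t=0\}$, so $S_1\cap S_2=\Omega_0$.

Let $x'=\mathrm{proj}_Kx$. This projection can only raise $s$ and $t$ and lower the $y_j$. Hence $\chi(x')\le\min\{\chi(x),\Delta\}$. The point $x'+b^{-1}\chi(x')e'$ lies in $S_1$. By (22) and (8),
$$\operatorname{dist}(x,S_1)\le2r+\min\Big\{\frac{4a^2r}{b^2},\frac\Delta b\Big\}=2r+\frac\sigma2\min\Big\{\frac r\rho,1\Big\}\le\varphi(r).$$
For the second operator, $\operatorname{dist}(x,S_2)=r_2(x)\le\varphi(r_2(x))$.

*Condition (R2).* Let $d=\max_i\operatorname{dist}(x,S_i)$. The $e'$-coordinate $t'$ of $\mathrm{proj}_{S_1}x$ lies in $[0,2d]$. Replace it by $0$, and raise the $e$-coordinate of $\mathrm{proj}_{S_1}x$ by $\min\{bt',\Delta\}$. The resulting point lies in $\Omega_0$. Hence
$$\operatorname{dist}(x,\Omega_0)\le3d+\min\{2bd,\Delta\}\le3d+\frac\delta2\min\Big\{\frac d\sigma,1\Big\}\le\psi(d).$$

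*The projection.* Points of $\Omega_0$ with $s>0$ are farther from $-Re$ than $0\in\Omega_0$. For fixed $s\in[-\Delta,0]$, the nearest point has all $y_j=s/a$, and its squared distance is $(s+R)^2+Ms^2/a^2$. This function increases on $[-\Delta,0]$, because
$$M\le\frac{\Phi(\rho)}{32}=\frac{a^2R}{2\Delta}\le\frac{a^2(R-\Delta)}\Delta.$$
So the minimum is at $s=-\Delta$, which proves (24). $\square$

By a *method with $N$ evaluations* we mean a rule that produces $X_1,\dots,X_{N+1}\in H$, where $X_j$ is a measurable function of a random seed and of $A_1X_1,\dots,A_1X_{j-1}$. Its output is $X_{N+1}$. The rule may depend in any way on $N,L,R,u,\varphi,\psi$ and on the whole operator $A_2$. Deterministic methods are included.

**Theorem 2.** *Let $C=H=\ell^2$ and $L,R>0$. Let $\varphi,\psi$ be moduli with $\varphi(t),\psi(t)\ge16t$ for all $t$. Fix orthonormal vectors $e,e'$, and put $u=-Re$ and $A_2=L\langle\cdot,e'\rangle e'$. Let $\eta\in(0,1)$, and let $N\ge1$ satisfy $\varepsilon_N\le R$.*

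*For every method with $N$ evaluations, there is a $\frac1L$-ism operator $A_1:H\to H$ such that $\Omega\neq\emptyset$, $\operatorname{dist}(u,\Omega)\le R$, conditions (R1) and (R2) hold, and*
$$\|X_{N+1}-\mathrm{proj}_\Omega u\|\ge\varepsilon_N/68$$
*with probability at least $1-\eta$.*

**Proof.** Dividing the operators by $L$, we may assume $L=1$. Take $\rho=\rho_N/128$ in (22). By (13) and the assumption $\varepsilon_N\le R$,
$$\Phi(\rho)\ge128N,\qquad\varepsilon_N^2/128\le R\delta\le R^2.$$
Let $M=\lfloor\Phi(\rho)/32\rfloor$. Then $M-N\ge\Phi(\rho)/64$. Since $\Delta^2/a^2=2\sigma\rho$, we obtain
$$(M-N)\frac{\Delta^2}{a^2}\ge\frac{R\delta}{32}\ge\Big(\frac{\varepsilon_N}{64}\Big)^2.$$
We can therefore fix $\xi>0$ so small that
$$\sqrt{M-N}\,\Big(\frac\Delta a-\xi\Big)-4\xi M^{3/2}\ge\frac{\varepsilon_N}{68}.\tag{25}$$

For $1\le j\le M$, let $F_j$ be the operator in (23) built from $f_1,\dots,f_j$ only, with the same $a,b,\Delta$. Put
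$$c_j=2\xi\sum_{l=1}^jl\,f_l,\qquad A^{(j)}x=F_j(x-c_j),\qquad A_1=A^{(M)}.$$
Translation by $c_M$ does not change $A_2$. So, by Proposition 5, $A_1$ is $1$-ism, (R1) and (R2) hold, and $\Omega=\Omega_0+c_M$. Since $-c_M\in\Omega_0$, we have $0\in\Omega$ and $\operatorname{dist}(u,\Omega)\le R$. Since $\mathrm{proj}_\Omega u=c_M+\mathrm{proj}_{\Omega_0}(u-c_M)$, we also have
$$\|\mathrm{proj}_\Omega u-\mathrm{proj}_{\Omega_0}u\|\le2\|c_M\|\le4\xi M^{3/2}.\tag{26}$$

Next, we claim that
$$|\langle x,f_l\rangle|\le\xi\ \text{ for }j\le l\le M\quad\Longrightarrow\quad A_1x=A^{(j)}x.\tag{27}$$
Indeed, for $l>j$,
$$\langle x-c_M,f_l\rangle\le(1-2l)\xi\le-(1+2j)\xi\le\langle x-c_M,f_j\rangle.$$
So the coordinates of $x-c_M$ with index $l>j$ are negative and do not exceed the $j$th one. They contribute to neither summand of $F_M$.

It remains to choose $f_1,\dots,f_M$. Consider an auxiliary run of the method in which the $j$th query is answered by $A^{(j)}X_j$. In this run, $X_j$ depends only on the seed and on $f_1,\dots,f_{j-1}$.

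Suppose that $f_1,\dots,f_{l-1}$ have been chosen. Take an orthonormal sequence orthogonal to these vectors and to $e,e'$. It tends weakly to $0$, so its inner products with each $X_j$, $j\le\min\{l,N+1\}$, tend to $0$ in probability. Hence some term $f_l$ of this sequence satisfies
$$\mathbb P\Big(\max_{j\le\min\{l,N+1\}}|\langle X_j,f_l\rangle|>\xi\Big)\le\frac\eta M.$$
The choice of $f_l$ does not depend on the realized seed.

With probability at least $1-\eta$, we now have $|\langle X_j,f_l\rangle|\le\xi$ whenever $j\le N+1$ and $j\le l\le M$. On this event, (27) shows by induction that the auxiliary run is the true run on $A_1$. Comparing the coordinates along $f_{N+1},\dots,f_M$ with (24), we get
$$\|X_{N+1}-\mathrm{proj}_{\Omega_0}u\|\ge\sqrt{M-N}\,\Big(\frac\Delta a-\xi\Big).$$
Inequalities (25) and (26) finish the proof. $\square$

**Remark 2.** Any modulus meets the normalization of Theorem 2 after multiplication by $16$. Repeating $A_2$ extends the theorem to every $m\ge2$.

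Now take $R=1$, $\varphi(t)=16t+t^\gamma$ and $\psi(t)=16t+t^\tau$. For the problems in Theorem 2, all residuals and distances on $D$ are at most $1$, so (4) holds on $D$ with $\kappa=17$. Thus the exponent in Corollary 1 cannot be increased for any method.

We end with a direct comparison with scheme (3).

**Proposition 6.** *Let $\gamma\in(0,1)$ and $C=H=\mathbb R^3$. For every sufficiently large $N$, there are $\frac34$-ism operators $A,B$ and a point $u$ with the following properties.*

*(i) $VI(C,A)=VI(C,B)=\Omega$ and $\operatorname{dist}(u,\Omega)=1$. For every $x$, we have $\operatorname{dist}(x,\Omega)\le r+r^\gamma$, both for $r=\|Ax\|$ and for $r=\|Bx\|$.*

*(ii) For every $\{\alpha_n\}\subset[0,1]$, scheme (3) with $\lambda_n=\mu_n=\beta_n=1$ and $x_0=u$ satisfies*
$$\|x_N-\mathrm{proj}_\Omega u\|\ge\tfrac14(32N)^{-\gamma/(4-2\gamma)}.$$

**Proof.** Put $\sigma=(32N)^{-\gamma/(2-\gamma)}$ and $h=\sqrt\sigma/2$. Define $\omega\in(0,\pi/2)$ by $\sin\omega=\sigma^{1/\gamma-1}$. Take $N$ so large that $\sigma\le1/128$ and $\cos\omega\ge1/2$.

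Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and set
$$K=\{(\zeta,y):|\zeta|\le\sigma y/h,\ y\le h\},\qquad W(\zeta,y)=\big(\cos\omega\,\exp(\mathrm i\omega)\,\zeta,\ y\big),\qquad u=(1,0).$$
Both $W$ and $W^*$ are averages of the identity and a rotation, so they are $1$-ism. Hence
$$A=I-W\,\mathrm{proj}_K,\qquad B=I-\mathrm{proj}_K\,W^*$$
are $\frac34$-ism.

(i) By rotational symmetry, $\mathrm{proj}_K$ multiplies the first component of a point by a number in $[0,1]$. Let $T$ be $I-A$ or $I-B$, and let $x=(\zeta,y)$. Then $Tx\in K$, and its first component is a nonnegative multiple of $\exp(\pm\mathrm i\omega)\zeta$. So
$$r=\|x-Tx\|\ge\max\{\operatorname{dist}(x,K),\ |\zeta|\sin\omega\}.$$
It follows that both solution sets equal $\Omega=\{0\}\times[0,h]$, and that $\mathrm{proj}_\Omega u=0$. Passing from $x$ to $\mathrm{proj}_Kx$ and then to the axis, we get
$$\operatorname{dist}(x,\Omega)\le r+\min\{\sigma,\ r/\sin\omega\}\le r+\sigma^{1-\gamma}(r/\sin\omega)^\gamma=r+r^\gamma.$$

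(ii) If $|\zeta|\ge\frac12$, then $\sigma|\zeta|\ge\sigma^2+h^2$, and (7) gives $\mathrm{proj}_K(\zeta,0)=(\sigma\zeta/|\zeta|,h)$. Thus $\mathrm{proj}_Ku$ and $q=\mathrm{proj}_KW^*u$ both lie on the circle $\{|\zeta|=\sigma,\ y=h\}$.

Put $x_n'=\mathrm{proj}_Kx_n$. Scheme (3) reads
$$x_{n+1}=\mathrm{proj}_K[\alpha_nW^*u+(1-\alpha_n)W^*Wx_n'],$$
so $x_n'=x_n$ for $n\ge1$. We also have $q=\mathrm{proj}_K[\alpha_nW^*u+(1-\alpha_n)q]$ and $W^*W(\zeta,y)=(\zeta\cos^2\omega,y)$. By nonexpansivity and the convexity of the squared norm,
$$\|x_{n+1}-q\|^2\le\|W^*Wx_n'-q\|^2\le\|x_n'-q\|^2+\sigma^2\sin^2\omega.$$
Therefore
$$\|x_N-q\|^2\le4\sigma^2+N\sigma^{2/\gamma}\le\frac\sigma{16}=\frac{h^2}4.$$
Since $\|q\|\ge h$, we conclude that $\|x_N\|\ge h/2=\sqrt\sigma/4$. $\square$

The values $\lambda_n=\mu_n=\beta_n=1$ are admissible in [2] for these operators. The constants in (i) do not depend on $N$. So Corollary 1, with $\tau=1$, shows that Algorithm 1 has error $O(N^{-\gamma/2})$ uniformly on the same problems, which is smaller by a power of $N$.

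## 4. Conclusions

Algorithm 1 converges strongly to the nearest common solution of finitely many monotone Lipschitz variational inequalities whenever a common solution exists. Under (R1) and (R2), its error after $N$ evaluations of each operator is at most $253\,\varepsilon_N$. For normalized moduli in $\ell^2$, this is the optimal worst-case order, even for two inverse-strongly-monotone operators. In this sense, the inverse strong monotonicity assumed in [2] can be dropped without losing speed.

The hard problem in Theorem 2 depends on $N$, and its dimension grows with $N$. The theorem therefore says nothing about fixed dimension, where faster methods may exist. The absolute constants have not been optimized.
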